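# Sinkhorn EM converges globally for univariate Gaussian mixtures with any number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn EM (sEM) fits a mixture with known weights by solving an entropic optimal transport problem in each E-step. Its existing global convergence guarantees concern two components. We prove global convergence for every Gaussian location mixture on the line, with any number of components, arbitrary known weights and no separation condition. Population sEM converges to the true means whenever the initial means are distinct and in the correct order. For equal weights, any distinct initial means suffice. When the true means are distinct, convergence is geometric at a rate independent of the initialization, after a number of steps logarithmic in the smallest initial gap. On sampled data, all correctly ordered initializations then lead to one $\sqrt n$-consistent estimator.

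**Keywords:** EM algorithm, entropic optimal transport, Gaussian mixtures, total positivity.

## 1 Introduction

Knowing the weights of a mixture does not protect the expectation-maximization (EM) algorithm from bad local optima. These already occur in the population limit for three equally weighted Gaussians on the line (Jin et al., 2016). Sinkhorn EM uses the weights differently, by forcing the responsibilities to give each component its known mass.

Mena, Nejatbakhsh, Varol and Niles-Weed (2020) analyzed sEM for the model $\alpha\mathcal N(\theta,1)+(1-\alpha)\mathcal N(-\theta,1)$. Their main convergence theorem gives geometric convergence to $\theta^*>0$ from every $\theta^0>0$, with ratio $\exp(-\min\{\theta^0,\theta^*\}^2/2)$. The condition $\theta^0>0$ says that the two components start in the correct order. We show that order remains the only requirement for any number of freely varying means.

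**Our contributions**

- We show that every ordered stationary point of the entropic optimal transport (OT) loss, apart from the truth, is a strict saddle at which two means coincide (Section 2).
- We show that sEM preserves order and that its trajectories have uniformly bounded length after the first step (Section 3).
- We prove global convergence. For distinct true means we determine the exact basin of attraction, obtain the optimal order of dependence on the initialization, and give a finite-sample guarantee (Section 4).

Our constants depend on the true mixture and are not explicit. We also leave all means free. For two symmetric components this gives the iteration of Mena et al. when $\alpha=1/2$, while for other $\alpha$ their M-step ties the means together. The appendices contain all proofs.

### 1.1 Related work

Sinkhorn EM originates in Nejatbakhsh et al. (2020) and Mena et al. (2020). Mena (2026) retains the two-component convergence theorem and, for equal weights and separated groups of means, excludes stationary points of "many-fit-one" type. Gonzalez and Mena (2026) give a finite-sample analysis for two components. For ordinary EM, global results for two components include Daskalakis et al. (2017) and Xu et al. (2018).

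The closest result for many components is due to Balanov and Bendory (2026). They prove that population EM with *learned* weights converges globally on the line, without a global rate. Like them, we use the gradient function of Lindsay (1983), total positivity of the Gaussian kernel, and the instability of coincident means. Their key step counts the double zeros that the weight updates impose on the gradient function. For sEM that function takes different values at different fitted means, so the count is unavailable.

Our replacement tracks partial sums at many levels at once. It builds on the interpretation of totally positive matrices as corner cutting, familiar from geometric design (Goodman and Micchelli, 1988). To pass from stationary points to trajectories we use the Łojasiewicz method (Kurdyka, 1998; Absil et al., 2005).

### 1.2 Entropic optimal transport

Fix $K\ge2$ and positive weights $\alpha_1,\dots,\alpha_K$ summing to one. Let
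$$\mathcal C=\{\theta\in\mathbb R^K:\theta_1<\dots<\theta_K\}.$$
Label the components so that the true means satisfy $\theta^*\in\overline{\mathcal C}$. The data law $Q^*$ has density $q(y)=\sum_k\alpha_k\phi(y-\theta_k^*)$, where $\phi$ is the standard normal density. Gradients in $\theta$ refer to the norm $\|v\|^2=\sum_k\alpha_kv_k^2$.

Let $\nu$ be either $Q^*$ (the *population* case) or an empirical measure that is not a point mass. The loss $L(\theta)$ is the entropic OT cost between $\alpha$ and $\nu$ for the cost function $-\log\phi(y-\theta_k)$. Its semi-dual form (Cuturi and Peyré, 2018; Mena et al., 2020) is
$$L(\theta)=\tfrac12\|\theta\|^2-\Phi(\theta)+\text{const},\qquad \Phi(\theta)=\min_{a\in\mathbb R^K,\ a_K=0}\Psi(\theta,a),$$
where
$$\Psi(\theta,a)=\int\log\sum_ke^{\theta_ky+a_k}\,d\nu(y)-\sum_k\alpha_ka_k .$$

The function $\Psi$ is smooth and jointly convex. In $a$ it is coercive with positive definite Hessian. Hence the minimizer $a(\theta)$ is unique and smooth, and $\Phi$ is smooth and convex.

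The E-step computes the responsibilities
$$r_k(y)=\frac{e^{\theta_ky+a_k(\theta)}}{\sum_je^{\theta_jy+a_j(\theta)}},\qquad\text{which satisfy}\quad\int r_k\,d\nu=\alpha_k .$$
Write $\pi_k=r_k\nu/\alpha_k$ for the law of the data assigned to component $k$. The M-step is $\theta^{t+1}=T(\theta^t)$, where $T_k(\theta)$ is the mean of $\pi_k$. Differentiating $\Phi$ gives
$$T=\nabla\Phi,\qquad\nabla L(\theta)=\theta-T(\theta).\tag{1}$$
In the population case $T(\theta^*)=\theta^*$, because at $\theta^*$ the true posterior probabilities satisfy the marginal constraint.

## 2 The entropic-OT loss has no spurious ordered minima

Our first result describes all the wrong stationary points in $\overline{\mathcal C}$.

**Theorem 1.** *Let $\theta\in\overline{\mathcal C}$ be a stationary point of the population loss, with $\theta\ne\theta^*$. Then for some $k<K$,*
$$\theta_k=\theta_{k+1}\qquad\text{and}\qquad\operatorname{Var}(\pi_k)>1,$$
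*and $\nabla^2L(\theta)$ has a negative eigenvalue.*

The proof has a geometric description. The responsibilities are posterior probabilities under a tilted mixing measure. Plotting the distribution function of the true mixing measure against that of the tilted one gives a staircase. Adding Gaussian noise and taking posteriors cuts the corners of this staircase, and the marginal constraint fixes the vertices of the resulting polygon. Stationarity forces a change of convexity at each fitted mean. We trace these changes back to corners of the staircase and find that there is no room for them, unless two means coincide unstably.

## 3 Sinkhorn EM: an order-preserving gradient method

By (1), sEM is gradient descent with unit step size. It also acts multiplicatively on the gaps between means. For $\theta\in\mathcal C$ put
$$\delta(\theta)=\min\{1,\theta_2-\theta_1,\dots,\theta_K-\theta_{K-1}\}.$$

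**Proposition 1.**

*(a) We have $L(T(\theta))\le L(\theta)-\frac12\|T(\theta)-\theta\|^2$ and $\|T(\theta)\|^2\le\int y^2d\nu$.*

*(b) There are continuous positive functions $\Lambda_k$ with*
$$T_{k+1}(\theta)-T_k(\theta)=\Lambda_k(\theta)(\theta_{k+1}-\theta_k).\tag{2}$$
*If $\theta_k=\theta_{k+1}$, then $\Lambda_k(\theta)=\operatorname{Var}(\pi_k)$.*

*(c) In the population case, $\delta(T(\theta))\ge\frac1{16}(\min_k\alpha_k)^2\,\delta(\theta)$ for $\theta\in\mathcal C$.*

Thus some gap expands near each saddle of Theorem 1. Different saddles may expand different gaps, so we must also prevent the iterates from drifting among them forever.

**Proposition 2.** *There is $C_\nu<\infty$ such that $\sum_{t\ge1}\|\theta^{t+1}-\theta^t\|\le C_\nu$ for every $\theta^0\in\mathbb R^K$.*

The population case needs care because $L$ need not be analytic where means collide. For two symmetric, equally weighted components it contains the term $\mathbb E\log\cosh(sY)$, whose Taylor series at $s=0$ diverges. Lemma B2 shows that the Łojasiewicz inequality holds nonetheless.

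## 4 Convergence analysis for mixtures of $K$ Gaussians

Let $\rho$ be the largest eigenvalue of the population Jacobian $\nabla T(\theta^*)$. Let $\rho_{\rm EM}$ be the same quantity for ordinary EM with the weights fixed at $\alpha$.

**Theorem 2.** *For every $K$, every $\alpha$ and every $\theta^*\in\overline{\mathcal C}$, population sEM converges to $\theta^*$ from every $\theta^0\in\mathcal C$.*

*If the true means are distinct, then the basin of attraction of $\theta^*$ is exactly $\mathcal C$, and $0<\rho\le\rho_{\rm EM}<1$. Moreover, there is $C=C(\alpha,\theta^*)$ such that*
$$\|\theta^t-\theta^*\|\le C\,\delta(\theta^0)^{-C}\rho^{\,t}\qquad\text{for all }\theta^0\in\mathcal C,\ t\ge1.\tag{3}$$

Accuracy $\epsilon$ is therefore reached within
$$\frac{\log(1/\epsilon)}{\log(1/\rho)}+O\Big(1+\log\frac1{\delta(\theta^0)}\Big)$$
iterations. The order of the second term cannot be improved: by (2), along trajectories started in a bounded set, a gap grows by at most a constant factor per step.

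When the weights are equal, $L$ is invariant under permutations and the ordering condition disappears.

**Corollary 1.** *For equal weights and arbitrary true means, every local minimum of the population loss on $\mathbb R^K$ is a permutation of $\theta^*$. Population sEM converges to such a permutation from every initialization with distinct entries.*

The corollary allows repeated true means. A mixture whose weights are multiples of $1/K$ is thus recovered by $K$ equally weighted components, with no knowledge of the weights or their order.

The guarantee carries over to sampled data, simultaneously for all initializations.

**Theorem 3.** *Suppose $\theta^*\in\mathcal C$. There is $C=C(\alpha,\theta^*)$ with the following property. Let $0<\xi<1/2$, and let $\nu$ be the empirical measure of $n\ge C\log(1/\xi)$ independent draws from $Q^*$. With probability at least $1-\xi$, there is $\hat\theta\in\mathcal C$ satisfying*
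$$\|\hat\theta-\theta^*\|\le C\sqrt{\log(1/\xi)/n}$$
*to which sEM converges geometrically from every $\theta^0\in\mathcal C$.*

## Appendix A: Omitted proofs

The positive constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 1

Call a matrix *strictly totally positive* (STP) if all its minors are positive. For $\varepsilon\in\{+1,-1\}$, say that a vector $f$ has an *$\varepsilon$-crossing at $a$* if $\varepsilon f_a<0<\varepsilon f_{a+1}$.

**Step 1: the stationarity conditions.** Let $x_1<\dots<x_m$ be the distinct entries of $\theta$. Define $0=n_0<\dots<n_m=K$ by $\theta_k=x_i$ for $n_{i-1}<k\le n_i$, and call these indices *block $i$*.

There are positive $\beta_i$ summing to one such that the total responsibility of block $i$ is $\beta_i\phi(y-x_i)/p(y)$, where $p(y)=\sum_i\beta_i\phi(y-x_i)$. Put
$$A_j=\sum_{k\le j}\alpha_k,\qquad B_i=\sum_{j\le i}\beta_j,\qquad G(x)=\int\phi(y-x)\frac{q(y)}{p(y)}\,dy .$$
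The ratio $q/p$ grows at most exponentially, so $G$ is smooth.

For $k$ in block $i$, the density of $\pi_k$ is proportional to $\phi(y-x_i)q(y)/p(y)$, and its mean is $x_i$ by stationarity. Together with the marginal constraint, this gives
$$\beta_iG(x_i)=A_{n_i}-A_{n_{i-1}},\qquad G'(x_i)=0,\qquad \frac{G''(x_i)}{G(x_i)}=\operatorname{Var}(\pi_k)-1.\tag{A1}$$
Suppose that the first conclusion of the theorem fails. Then
$$G''(x_i)>0\quad\Longrightarrow\quad n_i=n_{i-1}+1.\tag{A2}$$

**Step 2: an STP matrix.** List the distinct points among the $x_i$ and $\theta_k^*$ as $z_1<\dots<z_{N_0}$. Extend this list to the right until it has $N=\max\{N_0,3m\}$ points. Let $u_l$ and $v_l$ be the masses at $z_l$ of $\sum_i\beta_i\delta_{x_i}$ and $\sum_k\alpha_k\delta_{\theta_k^*}$, respectively.

If $u=v$, then $G\equiv1$, and (A1) gives $\sum_k\alpha_k\delta_{\theta_k}=\sum_k\alpha_k\delta_{\theta_k^*}$. Comparing quantile functions yields $\theta=\theta^*$. So the probability vectors $u,v$ are distinct, and hence linearly independent.

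Define
$$\kappa(x,z)=\int\frac{\phi(y-x)\phi(y-z)}{p(y)}\,dy .$$
Then
$$\sum_l\kappa(x,z_l)u_l=1,\qquad\sum_l\kappa(x,z_l)v_l=G(x),\qquad\sum_i\beta_i\kappa(x_i,z)=1.\tag{A3}$$

The Gaussian kernel is extended totally positive (Karlin, 1968). That is, $\det[\phi(y_b-s_a)]_{a,b}>0$ for increasing sequences $(s_a)$ and $(y_b)$, and this remains true when points $s_a$ repeat if the repeated rows are replaced by successive derivatives in $s$. The continuous Cauchy–Binet formula transfers this property to $\kappa$.

For $\tau>0$, form an $N\times N$ matrix $M$ as follows. Rows $3i-2$, $3i-1$ and $3i$ are the values at $x_i-\tau$, $x_i$ and $x_i+\tau$ of the second-order Taylor polynomial at $x_i$ of $x\mapsto(\kappa(x,z_l))_l$. Any remaining rows are $(\kappa(x,z_l))_l$ at increasing points $x>x_m$.

In any minor, take divided differences among the chosen rows of each triple. This preserves the sign, and as $\tau\to0$ the result tends to a positive multiple of one of the confluent determinants above. We may therefore fix $\tau$ so small that $M$ is STP.

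Let $\omega_{3i-1}=\beta_i$ for $i\le m$, and let the other entries of $\omega$ be zero. By (A1) and (A3), $Mu=\mathbf 1$ and $M^\top\omega=\mathbf 1$. The $i$th triple of $Mv$ is
$$\big(G(x_i)+e_i,\ G(x_i),\ G(x_i)+e_i\big),\qquad e_i=\tfrac12\tau^2G''(x_i).$$

Whenever $e_i=0$, add to both outer rows of that triple a small vector that is orthogonal to $u$ and has negative inner product with $v$. The matrix remains STP, both identities persist, and $e_i$ becomes negative. Now every $e_i$ is nonzero, and by (A2), $e_i>0$ only if block $i$ is a singleton.

**Step 3: alternating crossings.** For each $i$, choose a positive level $\lambda$ strictly between $G(x_i)$ and $G(x_i)+e_i$, outside the finite exceptional set of Lemma B1. The vector $M(v-\lambda u)$ has crossings at $3i-2$ and $3i-1$. Their signs are $(+,-)$ if $e_i<0$ and $(-,+)$ if $e_i>0$. Give them the *labels* $i-1$ and $i$.

By (A1), a crossing at position $a$ with level $\lambda$ and label $i$ satisfies
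$$\sum_{l\le a}\omega_l\big(M(v-\lambda u)\big)_l=A_{n_i}-\lambda B_i.\tag{A4}$$

Listed by position, the $2m$ crossings have labels $0,1,1,\dots,m-1,m-1,m$. Whenever two have the same label and the same sign, delete the second. Denote the signs, levels and labels of those remaining by $\varepsilon_j,\lambda_j,i_j$. They have three properties:

1. The signs alternate.
2. The labels run from $0$ to $m$ in steps of zero or one.
3. If $\varepsilon_j=+1$ and $i_j=i_{j-1}+1$, then block $i_j$ is a singleton.

The third holds because the two crossings of triple $i_j$ then have signs $(-,+)$.

Lemma B1 and (A4) give increasing indices $b_j$ such that the sums $U_j=\sum_{l\le b_j}u_l$ and $V_j=\sum_{l\le b_j}v_l$ satisfy
$$\varepsilon_j\big[(V_j-A_{n_{i_j}})-\lambda_j(U_j-B_{i_j})\big]<0.\tag{A5}$$
Both sequences are nondecreasing, with $U_j\in\{B_0,\dots,B_m\}$ and $V_j\in\{A_0,\dots,A_K\}$.

**Step 4: the contradiction.** We claim that
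$$\varepsilon_j=+1\ \Rightarrow\ U_j>B_{i_j},\qquad\qquad\varepsilon_j=-1\ \Rightarrow\ V_j>A_{n_{i_j}}.\tag{A6}$$
By (A5), it suffices to prove $V_j\ge A_{n_{i_j}}$ in the first case and $U_j\ge B_{i_j}$ in the second. Both are trivial for $j=1$, where the label is $0$. Assume (A6) for $j-1$.

- If $\varepsilon_j=-1$, then $U_j\ge U_{j-1}>B_{i_{j-1}}$. Since $U_j$ is one of the $B_i$, we get $U_j\ge B_{i_{j-1}+1}\ge B_{i_j}$.
- If $\varepsilon_j=+1$, then $V_j\ge V_{j-1}>A_{n_{i_{j-1}}}$, so $V_j\ge A_{n_{i_{j-1}}+1}$. By properties 2 and 3, this is at least $A_{n_{i_j}}$.

This proves (A6). The last crossing has label $m$, so (A6) gives $U_j>1$ or $V_j>1$, which is impossible.

Hence $\theta_k=\theta_{k+1}$ and $\operatorname{Var}(\pi_k)>1$ for some $k$. Differentiating (2) at $\theta$ shows that the functional $w\mapsto w_{k+1}-w_k$ is a left eigenvector of $\nabla T(\theta)$ with eigenvalue $\operatorname{Var}(\pi_k)$. So $\nabla^2L=I-\nabla T$ has a negative eigenvalue. ∎

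### A.2 Proof of Proposition 1

(a) Convexity and (1) give $\Phi(T(\theta))\ge\Phi(\theta)+\langle T(\theta),T(\theta)-\theta\rangle$, which rearranges to the first inequality. The second follows from Jensen's inequality and $\sum_k\alpha_k\pi_k=\nu$.

(b) Put $g=\theta_{k+1}-\theta_k$, and let $\pi_k^s$ be the probability measure proportional to $e^{sy}\pi_k$. Then $\pi_{k+1}=\pi_k^g$, and the derivative in $s$ of the mean of $\pi_k^s$ is its variance. So (2) holds with
$$\Lambda_k=\int_0^1\operatorname{Var}(\pi_k^{sg})\,ds.$$
This is positive, and it is continuous by dominated convergence.

(c) For $g>0$, write $d\pi_{k+1}/d\pi_k=e^{g(y-y_0)}$. Then
$$T_{k+1}-T_k=\int(y-y_0)\big(e^{g(y-y_0)}-1\big)\,d\pi_k(y),$$
and the integrand is nonnegative. The density of $\pi_k$ is at most $q/\alpha_k\le1/(2\alpha_k)$, so the set $|y-y_0|\ge\alpha_k/2$ has probability at least $1/2$. Therefore
$$T_{k+1}-T_k\ge\frac{\alpha_k}4\big(1-e^{-g\alpha_k/2}\big)\ge\frac{\alpha_k^2}{16}\min\{g,1\}.\qquad∎$$

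### A.3 Proof of Proposition 2

From time $1$ on, the iterates lie in the ball $\|\theta\|^2\le\int y^2d\nu$. Near each point $z$ there are $c>0$ and $\vartheta\in(0,1)$ with
$$\|\nabla L(\theta)\|\ge c|L(\theta)-L(z)|^\vartheta .\tag{A7}$$
For empirical $\nu$ the loss is analytic, and this is the classical Łojasiewicz inequality. For $\nu=Q^*$ it is Lemma B2.

By compactness, there are finitely many numbers $\ell_i$ and one $\vartheta\in(0,1)$ such that $\|\nabla L\|\ge c\,h(L)$ on the ball, where $h(x)=\min_i|x-\ell_i|^\vartheta$.

Let $s=\|\theta^{t+1}-\theta^t\|=\|\nabla L(\theta^t)\|$. Since $\nabla L$ is Lipschitz on the ball, its norm is at most $Cs$ on the segment between these iterates. Every $x\in[L(\theta^{t+1}),L(\theta^t)]$ is attained on that segment, so $h(x)\le Cs$. Proposition 1(a) now gives
$$\int_{L(\theta^{t+1})}^{L(\theta^t)}\frac{dx}{h(x)}\ge cs .$$
Sum over $t$. The total is bounded because $1/h$ is integrable over the range of $L$ on the ball. ∎

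### A.4 Proof of Theorem 2

**Convergence.** By Propositions 1 and 2, the iterates stay in $\mathcal C$ and converge to a fixed point $z\in\overline{\mathcal C}$. If $z\ne\theta^*$, Theorem 1 gives $k$ with $z_k=z_{k+1}$ and $\Lambda_k(z)>1$. The positive gap $\theta^t_{k+1}-\theta^t_k$ then eventually increases, so it cannot tend to zero. Thus $z=\theta^*$.

Assume from now on that $\theta^*\in\mathcal C$. By (2), a nonpositive gap stays nonpositive, so the basin is exactly $\mathcal C$.

**The local rate.** Let $(X,Y)$ be the label and observation in the true model. The Hessian of $\Phi$ is the Schur complement of that of $\Psi$, so
$$\langle w,\nabla T(\theta^*)w\rangle=\min_{b\in\mathbb R^K}\mathbb E\operatorname{Var}(w_XY+b_X\mid Y).$$
This is positive for nonconstant $w$, so $\rho>0$. The choice $b_k=-w_k\theta_k^*$ gives the quadratic form of the EM Jacobian, namely
$$\mathbb E\operatorname{Var}\big(w_X(Y-\theta_X^*)\mid Y\big)=\|w\|^2-\int\frac{\big(\sum_k\alpha_kw_k\phi'(y-\theta_k^*)\big)^2}{q(y)}\,dy .$$
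Distinct translates of $\phi'$ are linearly independent, so $\rho\le\rho_{\rm EM}<1$.

**Three regions.** Let
$$\mathcal B=\{\theta\in\overline{\mathcal C}:\ \max_k\theta_k^2\le(\mathbb EY^2+1)/\min_k\alpha_k\}.$$
This compact set contains all iterates from time $1$ on. Let $Z$ be the set of stationary points in $\mathcal B$ other than $\theta^*$. Since $\rho<1$, the point $\theta^*$ is isolated among stationary points, so $Z$ is compact.

By Theorem 1 and uniform continuity, there are $r,\eta>0$ such that:

- (i) The closed ball of radius $r$ about $\theta^*$ lies in $\mathcal B\cap\mathcal C$, and $\|\nabla T\|\le(1+\rho)/2$ on it.
- (ii) For each $z\in Z$ there is $k$ with $\Lambda_k\ge1+\eta$ at all points of $\mathcal B$ within $3r$ of $z$.
- (iii) At points of $\mathcal B$ at distance at least $r$ from $Z\cup\{\theta^*\}$, we have $\|T(\theta)-\theta\|\ge\eta$.

Let $t_*\ge1$ be the first time the iterates lie in the ball in (i). From then on, $\Delta_t=\|\theta^t-\theta^*\|$ decays geometrically. Taylor's theorem gives $\Delta_{t+1}\le\rho\Delta_t(1+C\Delta_t)$. Since $\sum_{t\ge t_*}\Delta_t\le C$, we obtain
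$$\Delta_t\le C\rho^{\,t-t_*}.\tag{A8}$$
This also holds for $1\le t<t_*$, because $\mathcal B$ is bounded.

**The entrance time.** Write $\delta=\delta(\theta^0)$. Divide $[1,t_*)$ into epochs by setting $t_1=1$ and letting $t_{i+1}$ be the first later time with $\|\theta^t-\theta^{t_i}\|>r$, or $t_*$ if that comes first. By Proposition 2, the number of epochs is bounded independently of $\theta^0$.

If no iterate of an epoch is within $r$ of $Z$, then (iii) and Proposition 2 bound its duration by a constant.

Otherwise the whole epoch lies within $3r$ of one $z\in Z$. By (ii), one fixed gap grows by a factor of at least $1+\eta$ at each step. That gap is bounded above, and by Proposition 1(c) it starts the epoch at no less than $c^{t_i}\delta$.

In both cases $t_{i+1}\le C(t_i+\log(1/\delta))$. Iterating over the bounded number of epochs gives $t_*\le C(1+\log(1/\delta))$. Substituting in (A8) proves (3). ∎

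### A.5 Proof of Theorem 3

A subscript $n$ marks empirical quantities. Let $\mathcal A$ be a compact box containing the unit neighborhood of $a(\mathcal B)$.

On $\mathcal B\times\mathcal A$, the integrand of $\Psi$ and its derivatives of order at most two are continuous in the parameters and bounded by $C(1+y^2)$. For each $\epsilon>0$ they are therefore covered by finitely many brackets of $L^1(Q^*)$-width $\epsilon/2$ with subexponential endpoints. By Bernstein's inequality, with probability at least $1-C_\epsilon e^{-c_\epsilon n}$,
$$\|\Psi_n-\Psi\|_{C^2(\mathcal B\times\mathcal A)}\le\epsilon,\qquad\int y^2d\nu\le\mathbb EY^2+1 .$$
Work on this event, with $\epsilon$ a small constant. The second inequality keeps the iterates in $\mathcal B$ from time $1$ on.

The convex function $\Psi_n(\theta,\cdot)$ is uniformly strongly convex on the unit ball about $a(\theta)$, and its gradient at the center is $O(\epsilon)$. Hence
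$$|a_n(\theta)-a(\theta)|\le C|\nabla_a\Psi_n(\theta,a(\theta))|\le C\epsilon.\tag{A9}$$
It follows that $T_n$ and $\nabla T_n$ are within $C\epsilon$ of $T$ and $\nabla T$ on $\mathcal B$. The same holds for $\Lambda_k$, since by (2) it is the average of $\partial_{k+1}(T_{k+1}-T_k)$ along the segment that lowers $\theta_{k+1}$ to $\theta_k$.

For small $\epsilon$, properties (ii) and (iii) therefore hold for $T_n$, with the same $Z$ and $r$ and with $\eta/2$ in place of $\eta$. Also, $T_n$ maps the ball in (i) into itself with Lipschitz constant at most $(2+\rho)/3$. Let $\hat\theta$ be its unique fixed point there.

By Proposition 2, a trajectory from $\mathcal C$ converges to a fixed point of $T_n$. By (iii), the limit is within $r$ of $Z\cup\{\theta^*\}$. If it were within $r$ of $Z$, then (ii) would make a positive gap grow without bound. So the limit is $\hat\theta$, and convergence is geometric once the trajectory enters the ball.

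Finally, the contraction property and (A9) give
$$\|\hat\theta-\theta^*\|\le C\|T_n(\theta^*)-\theta^*\|\le C\big|\nabla(\Psi_n-\Psi)(\theta^*,a(\theta^*))\big| .$$
The last vector is an average of independent centered vectors bounded by $C(1+|Y_i|)$. A subgaussian tail bound finishes the proof. ∎

## Appendix B: Technical results

### B.1 Tracing crossings through a totally positive matrix

**Lemma B1.** *Let $M$ be an $N\times N$ STP matrix. Let $u,v,\omega\in[0,\infty)^N$ satisfy $M^\top\omega=\mathbf 1$ and $\{l:u_l+v_l>0\}=\{1,\dots,N_0\}$. There is a finite set $\mathcal E$ with the following property.*

*Let $f^j=v-\lambda_ju$, with $\lambda_j\in(0,\infty)\setminus\mathcal E$. Suppose $Mf^j$ has an $\varepsilon_j$-crossing at $a_j$, where $a_1<\dots<a_J$ and the signs alternate. Then there are $b_1<\dots<b_J$ with*
$$\varepsilon_j\sum_{l\le b_j}f_l^j<\varepsilon_j\sum_{l\le a_j}\omega_l(Mf^j)_l\qquad(1\le j\le J).$$

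*Proof.* We use the Loewner–Whitney theorem: an invertible matrix with nonnegative minors is a product of nonnegative bidiagonal matrices with positive diagonals (Whitney, 1952; Loewner, 1955).

Let $E_1$ have unit diagonal, a small positive superdiagonal and no other nonzero entries, so that $ME_1^{-1}$ is still STP. Factoring this matrix gives $M=E_s\cdots E_1$.

At stage $i$, replace $u,v$ by their images under $E_i\cdots E_1$, and use the weights $E_{i+1}^\top\cdots E_s^\top\omega$. The weights are $\mathbf 1$ at stage $0$ and $\omega$ at stage $s$. At every stage, $u$, $v$ and the weights are nonnegative, and the support of $u+v$ is an initial interval.

Let $\mathcal E$ consist of the ratios $v_l/u_l$, with $u_l>0$, that occur at any stage. For $\lambda\notin\mathcal E$, the vector $f=v-\lambda u$ then never has a zero entry followed by a nonzero one.

Consider one factor $E$. Write $f'=Ef$, and let $w=E^\top w'$ relate the weights before and after it. Put $S_a=\sum_{l\le a}w_lf_l$ and $S_a'=\sum_{l\le a}w_l'f_l'$. We claim that an $\varepsilon$-crossing of $f'$ at $a$ yields an $\varepsilon$-crossing of $f$ at an index $b$ with $\varepsilon S_b\le\varepsilon S_a'$. Changing the sign of $f$ if necessary, assume $f_a'<0<f_{a+1}'$. Entries with indices out of range are zero.

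*Upper bidiagonal factor.* Here $f_l'=d_lf_l+t_lf_{l+1}$, and
$$S_a'=S_a+t_aw_a'f_{a+1}=S_{a+1}-d_{a+1}w_{a+1}'f_{a+1}.\tag{B1}$$
If $f_{a+1}>0$, then $f_a<0$ and we take $b=a$. Otherwise $f_{a+2}>0$, so $f_{a+1}<0$ and we take $b=a+1$.

*Lower bidiagonal factor.* Here $f_l'=d_lf_l+t_lf_{l-1}$, and
$$S_a'=S_a-t_{a+1}w_{a+1}'f_a=S_{a-1}+d_aw_a'f_a.$$
If $f_a>0$, then $f_{a-1}<0$ and we take $b=a-1$. Otherwise $f_{a+1}>0$, so $f_a<0$ and we take $b=a$.

This proves the claim. Within one factor, all positions move by at most one and in the same direction, so they remain weakly ordered. An $\varepsilon$-crossing at $b$ forces
$$u_bv_{b+1}-v_bu_{b+1}=u_bf_{b+1}-f_bu_{b+1}$$
to have sign $\varepsilon$. The left side does not depend on $\lambda$. Consecutive crossings have opposite signs, so they cannot meet, and the order remains strict.

Apply the claim to $E_s,\dots,E_1$ in turn. For $E_1$ we have $t_a>0$, and $w'=(ME_1^{-1})^\top\omega$ is entrywise positive. By (B1), the last inequality is strict. ∎

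### B.2 A gradient inequality for the population loss

We use two results on o-minimal structures. Definable functions are closed under sums, semialgebraic changes of variables, finite gluing and partial minimization.

**Fact 1** (Kurdyka, 1998). A $C^1$ function that is definable near $z$ in a polynomially bounded o-minimal structure satisfies (A7) near $z$, for some $c>0$ and $\vartheta\in(0,1)$.

**Fact 2** (van den Dries and Speissegger, 2000). There is a polynomially bounded o-minimal structure $\mathbb R_{\mathcal G}$ with the following property. Let $0\le m\le N$, $0<R<1$ and $\pi/4<\gamma<\pi/2$. Write $\mu_l=z_1\cdots z_l$. For integers $p\ge0$, let $S_p$ be the set of $z\in\mathbb C^N$ such that $\max_i|z_i|<R$ and, for each $1\le l\le m$,
$$|\arg\mu_l|<\gamma\qquad\text{or}\qquad\sqrt{p+1}\,|\mu_l|<R .$$
Suppose $f_p$ is holomorphic on $S_p$, real on $[0,R/2]^N$, and bounded by $Ce^{-cp}$. Then $\sum_pf_p$ is definable on $[0,R/2]^N$.

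Fact 2 is the case of their Gevrey functions with exponent vectors $(2,\dots,2,0,\dots,0)$ and angle $2\gamma$. The sets $S_p$ contain the domains in their definition.

**Lemma B2.** *The population loss is definable in $\mathbb R_{\mathcal G}$ on every bounded box. In particular, it satisfies (A7).*

*Proof.* **Reduction.** Since $a(\theta)$ is locally bounded, it suffices to treat $\Psi$ on bounded boxes. Split according to the order of the $\theta_k$, the components of $q$ and the sign of $y$, and factor out the exponential of the extreme mean. Up to linear terms and relabeling, we are left with integrals
$$F=\int_0^\infty\log\Big(\sum_{k=1}^Ke^{a_k-d_ky}\Big)\phi(y-x)\,dy,$$
where $x$ is a real constant and $d_1\ge\dots\ge d_{K-1}\ge d_K=0$.

Write $d_k=s_1\cdots s_k$ for $k<K$, with $s$ in a compact box in $[0,\infty)^{K-1}$. By compactness, it suffices to prove definability in each orthant near a fixed point $(s^\circ,a^\circ)$.

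As the first coordinates $z_1,\dots,z_m$, take the $s_i$ with $s_i^\circ=0$, in their original order. As the remaining coordinates, take $\pm(s_i-s_i^\circ)$ and $\pm(a_k-a_k^\circ)$. Set $\mu_0=1$. For $k<K$ we then have $d_k=u_k(z)\mu_{l(k)}$, where $u_k$ is a polynomial with $u_k(0)>0$.

We construct a path of integration, depending holomorphically on $z$, along which the sum inside the logarithm stays away from zero.

**A zero-free region.** Let
$$\Omega=\{w:\operatorname{Re}w\ge-\tfrac12,\ |\operatorname{Im}w|\le\tfrac12\}\cup\{w:\operatorname{Re}w\ge A\}.$$
Suppose $|a_k-a_k^\circ|\le1/2$ for all $k$, and $w_k\in\Omega$ for $k<K$. Then each $e^{a_k-w_k}$ has positive real part or modulus $O(e^{-A})$. Fix $A$ so large that $e^{a_K}+\sum_{k<K}e^{a_k-w_k}$ has real part bounded below by a positive constant. Its principal logarithm is then holomorphic and bounded.

**The path.** Choose $0<\epsilon<1/20$ with $A\tan(8\epsilon)\le1/2$, so that $\Omega$ contains the sector $|\arg w|\le8\epsilon$. Put $\gamma=\pi/4+\epsilon$, and define $\sigma\in(0,1)$ by $\sigma\gamma=\pi/4-2\epsilon$.

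Choose $h>0$ with $4h\max_ku_k(0)\le\epsilon$. Then choose $H_1,\dots,H_m\ge h/\epsilon^2$ in turn, so large that
$$\min_ku_k(0)\cdot t(1+t/h)^{-\sigma}\prod_{j<l}(h/H_j)^\sigma\ge\frac{2A}{\sin(\epsilon/2)}\qquad\text{for all }t\ge\epsilon H_l.\tag{B2}$$
This is possible because $\sigma<1$. Using principal branches, define
$$\chi_l(\zeta)=\frac{(1+\zeta/H_l)^\sigma}{(1+\zeta/h)^\sigma},\qquad\zeta_l=\mu_l\tau,\qquad y(\tau,z)=\tau\prod_{l=1}^m\chi_l(\zeta_l).$$

Let $z\in S_p$ and $0<\tau\le\sqrt{p+1}$. Each $\zeta_l$ lies in the sector $|\arg\zeta|<\gamma$ or in the disc $|\zeta|<R$. Below, $o(1)$ refers to $R\to0$ and is uniform in $p,z,\tau$.

In the sector, $(h/H_l)^\sigma\le|\chi_l|\le1$ and $|\arg\chi_l|\le\sigma\gamma$. Moreover,
$$\chi_l(\zeta_l)=\begin{cases}1+o(1),&|\zeta_l|<R^{1/2},\\ (h/H_l)^\sigma(1+o(1)),&|\zeta_l|>R^{-1/2}.\end{cases}$$
Since $\zeta_{l+1}=z_{l+1}\zeta_l$, at most one of $|\zeta_1|,\dots,|\zeta_m|$ lies in $[R^{1/2},R^{-1/2}]$. Also $\zeta\chi_l'/\chi_l$ is bounded on the sector and the disc. Thus, for small $R$,
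$$|\arg y|\le\sigma\gamma+o(1)\le\pi/4-\epsilon,\qquad c\tau\le|y|\le(1+o(1))\tau,\qquad|\partial_\tau y|\le C.\tag{B3}$$

**The path stays in the zero-free region.** We check that $w=d_ky$ lies in $\Omega$ when $R$ is small. Let $l=l(k)$.

Suppose $l=0$. For $\tau\le R^{-1/2}$ we have $\arg w=o(1)$. For larger $\tau$, (B3) gives $\operatorname{Re}w\ge A$.

Suppose $l\ge1$, so that $w=u_k\zeta_l\prod_j\chi_j(\zeta_j)$. There are three cases.

- If $|\zeta_l|\le h/\epsilon$, then $|w|\le1/2$ by the choice of $h$.
- If $h/\epsilon\le|\zeta_l|\le\epsilon H_l$, the factors with $j\ne l$ have argument $o(1)$. The arguments of $1+\zeta_l/H_l$ and $1+h/\zeta_l$ are at most $2\epsilon$ in absolute value. Hence $|\arg w|\le(1-\sigma)\gamma+4\epsilon+o(1)\le8\epsilon$.
- If $|\zeta_l|\ge\epsilon H_l$, then $|\arg w|\le\gamma+\sigma\gamma+o(1)\le\pi/2-\epsilon/2$. It therefore suffices that $|w|\ge A/\sin(\epsilon/2)$. When $|\zeta_l|>R^{-1/2}$, this follows from $|w|\ge c|\zeta_l|$. Otherwise the factors with $j>l$ are $1+o(1)$, and it follows from (B2).

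**Conclusion.** Fix a small enough $R$ and define
$$f_p(z)=\int_{\sqrt p}^{\sqrt{p+1}}\log\Big(\sum_ke^{a_k-d_ky(\tau,z)}\Big)\,\phi\big(y(\tau,z)-x\big)\,\partial_\tau y(\tau,z)\,d\tau .$$
This function is holomorphic on $S_p$. The logarithm is bounded, and (B3) gives $|\phi(y-x)|\le Ce^{-c\tau^2}$. So $|f_p|\le Ce^{-cp}$.

For real $z\ge0$, the path $y(\cdot,z)$ is real and runs from $0$ to $\infty$, so $\sum_pf_p=F$. Fact 2 gives definability, and Fact 1 gives (A7). ∎
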